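\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{fullpage,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\e}{\varepsilon}
\newcommand{\B}{\mathbf{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dd}{\,\mathrm{d}}

\title{$\e$-isometric dimension reduction and the curvature of Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fix a nonzero Banach space $E$. We study the least dimension of a normed space into which
$n$ points of a unit ball can be embedded with additive error $\e$. We prove that this
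dimension is $o_\e(n)$, $O_\e(\log n)$, $O(\e^{-O(1)}\log n)$ or $O(\e^{-2}\log n)$ for every
equivalent norm on $\ell_2(E)$ if and only if, respectively, $E$ has nontrivial type, is
uniformly curved in the sense of Pisier, is isomorphic to a subspace of a quotient of a
$\theta$-Hilbertian space, or is isomorphic to a Hilbert space. If $E$ is superreflexive,
the second and third conditions can be tested on the given norm alone. We also prove
additive and bi-Lipschitz dimension reduction, with logarithmic and subpolynomial dimension
respectively, within a class of complex interpolation spaces having one Hilbertian endpoint.
In particular, each Schatten class $\mathsf S_p$, $1<p<\infty$, is isometric to a subspace of
a uniformly convex space which admits both kinds of dimension reduction into its own subspaces.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Metric dimension reduction}
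A mapping $\phi:(\mathcal M,d_{\mathcal M})\to(\mathcal N,d_{\mathcal N})$ is an
\emph{$\e$-isometric embedding} if
\[
\forall\ x,y\in\mathcal M,\qquad
\big|d_{\mathcal N}(\phi(x),\phi(y))-d_{\mathcal M}(x,y)\big|\le\e .
\]
It has \emph{distortion} at most $\alpha$ if, after rescaling, it multiplies every distance by
a factor in $[1,\alpha]$. By the Johnson--Lindenstrauss lemma \cite{JL84}, any $n$ points of a
Hilbert space embed with distortion $1+\e$ into a Euclidean space of dimension
$O(\e^{-2}\log n)$. On the unit ball this gives additive error $O(\e)$.

A Banach space $E$ admits \emph{bi-Lipschitz dimension reduction} if its $n$-point subsets
embed with bounded distortion into subspaces of $E$ of dimension $n^{o(1)}$. Eskenazis
\cite{Esk21} introduced the additive counterpart: the unit ball $\B_E$ admits
\emph{$\e$-isometric dimension reduction} if its $n$-point subsets embed $\e$-isometrically into
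such subspaces. He proved a logarithmic bound for subsets of $L_p$ whose pointwise maximum
has bounded norm, and asked for which $p$ the whole ball of $\ell_p$ has this property.

Much is now known about $L_p$. The bounded range embeddings of Bartal and Gottlieb \cite{BG16}
give dimension $O_\e(\log n)$ for $\B_{\ell_p}$ when $1\le p\le2$. The preprint \cite{Ope26}
obtains dimension $n^{o(1)}$ with any fixed distortion greater than $1$ when $1<p<\infty$, and
Naor and Ren \cite{NR26} showed that $O(\log n)$ coordinates do not suffice for bounded
distortion when $p>2$. For general spaces, Johnson and Naor \cite{JN10} proved that logarithmic
dimension reduction by linear maps forces a space to be very close to Hilbertian, but does not
force it to be isomorphic to a Hilbert space. In this paper we ask what $\e$-isometric dimension
reduction, by arbitrary maps, says about the linear structure of a Banach space.

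\subsection{Dimensionality and linear structure}
We first leave the choice of the target norm free, as in \cite{JLS87,AR92,Mat96}. Lower bounds
in this setting apply a fortiori to subspaces of $E$. Upper bounds with subspaces as targets are
the subject of Section \ref{sec:introint}. Banach spaces are real, and complex ones are regarded
as real spaces when needed.

\begin{definition}
Let $D_E(n,\e)$ be the least $d$ such that every subset of $\B_E$ with at most $n$ points embeds
$\e$-isometrically into some normed space of dimension at most $d$.
\end{definition}

For an $n\times n$ matrix $T$, let $\|T\|$ be its operator norm on $\ell_2^n$ and let $|T|$ be its
entrywise absolute value. Motivated by a question of V.~Lafforgue on expanders, Pisier
\cite[Section 2]{Pis10} studied the modulus
\begin{equation}\label{eq:delta}
\Delta_E(\delta)=\sup\big\{\|T\otimes\mathsf{id}_E\|_{\ell_2^n(E)\to\ell_2^n(E)}:\
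n\in\mathbb N,\ \|T\|\le\delta,\ \big\||T|\big\|\le1\big\}
\end{equation}
and called $E$ \emph{uniformly curved} if $\Delta_E(\delta)\to0$ as $\delta\to0$. A space is
\emph{$\theta$-Hilbertian} if it is an ultraproduct of finite-dimensional spaces, each obtained by
complex interpolation from a family of norms on the circle which are Hilbertian on a set of measure
at least $\theta$. Such spaces satisfy $\Delta_E(\delta)\le\delta^\theta$. Pisier proved
\cite[Corollary 6.7]{Pis10} that $\Delta_E(\delta)=O(\delta^\alpha)$ for some $\alpha>0$ if and only
if $E$ is isomorphic to a subspace of a quotient of a $\theta$-Hilbertian space for some
$\theta>0$.\footnote{For real $E$, apply this to the complexification, splitting complex matrices
into their real and imaginary parts.}

Our main result identifies the linear property behind each of four rates of dimension reduction.

\begin{theorem}[Characterization of the rates]\label{thm:main}
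Let $E$ be a nonzero Banach space. In each statement below, the estimate is required for every
Banach space $Z$ isomorphic to $\ell_2(E)$ and every $\e\in(0,1)$, with constants that may depend
on $Z$.
\begin{enumerate}
\item[(i)] $D_Z(n,\e)=o(n)$ as $n\to\infty$ if and only if $E$ has nontrivial Rademacher type.
In that case $D_Z(n,\e)=O_\e(n^{1-c})$ for some $c=c(Z,\e)>0$.
\item[(ii)] $D_Z(n,\e)=O_\e(\log n)$ if and only if $E$ is uniformly curved.
\item[(iii)] $D_Z(n,\e)\le C\e^{-C}\log n$ if and only if $E$ is isomorphic to a subspace of a
quotient of a $\theta$-Hilbertian space for some $\theta>0$.
\item[(iv)] $D_Z(n,\e)\le C\e^{-2}\log n$ if and only if $E$ is isomorphic to a Hilbert space.
\end{enumerate}
\end{theorem}

The upper bounds apply in particular to $E$ itself. In (ii)--(iv) they come from a single
inequality, valid for every nonzero Banach space with a universal constant $C$:
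\begin{equation}\label{eq:upper}
\forall\ n\ge2,\ \delta\in(0,1),\qquad D_E\big(n,4\Delta_E(\delta)\big)\le\frac{C\log n}{\delta^2}.
\end{equation}

\subsection{Superreflexive spaces}
The quantity $D_E$ is sensitive to the exact norm of $E$, which is why Theorem \ref{thm:main}
involves all equivalent norms. For superreflexive spaces one norm controls all the others, and
additive dimension reduction also controls its bi-Lipschitz counterpart.

\begin{theorem}[One norm suffices]\label{thm:super}
Let $E$ be a nonzero superreflexive Banach space.
\begin{enumerate}
\item[(a)] In parts \emph{(ii)} and \emph{(iii)} of Theorem \ref{thm:main} it suffices to require
the estimate for $Z=\ell_2(E)$.
\item[(b)] If $F$ is isomorphic to a subspace of a quotient of $E$ or of $E^*$, then there is $C$
such that $D_F(n,\e)\le D_E(6n^4,(\e/C)^C)$ for all $n\ge2$ and $\e\in(0,1)$.
\item[(c)] There is $C$ such that, for all $n\ge2$ and $\e\in(0,1)$, every $n$-point subset of $E$
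embeds with distortion $1+\e$ into a normed space of dimension at most
$D_E\big(6n^4,(\e/(C\log n))^C\big)$.
\end{enumerate}
\end{theorem}

Thus, if $E$ is superreflexive and $\B_{\ell_2(E)}$ admits $\e$-isometric dimension reduction in the
sense of \cite{Esk21} with logarithmic dimension for every $\e$, then $E$ is uniformly curved.
Part (b) fails for $E=\ell_1$, which has logarithmic dimension reduction by \cite{BG16} and has
every separable Banach space as a quotient.

\begin{corollary}\label{cor:polylog}
Suppose that $\Delta_E(\delta)=O(\delta^\theta)$ for some $\theta>0$. Then
$D_E(n,\e)=O(\e^{-2/\theta}\log n)$, and every $n$-point subset of $E$ embeds with distortion $1+\e$
into a normed space of dimension $O(\e^{-2/\theta}(\log n)^{1+2/\theta})$.
\end{corollary}

This applies to the Schatten classes $\mathsf S_p$, $1<p<\infty$, with $\theta=\min\{2/p,2-2/p\}$.
By \cite{Pis79} it also applies to every superreflexive Banach lattice. For general metric spaces,
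distortion below $2$ requires dimension proportional to $n$ \cite{AR92,Mat96}.

\subsection{Dimension reduction within interpolation spaces}\label{sec:introint}
Fix $\theta\in(0,1)$ and let $\Sigma=\{z\in\C:0<\operatorname{Re}z<1\}$. Consider a measurable family
$(\|\cdot\|_\zeta)_{\zeta\in\partial\Sigma}$ of uniformly equivalent norms on $\C^m$ which are
Hilbertian when $\operatorname{Re}\zeta=1$, and put
\begin{equation}\label{eq:interp}
\|x\|=\inf\Big\{\operatorname*{ess\,sup}_{\zeta\in\partial\Sigma}\|h(\zeta)\|_\zeta:\
h\in H^\infty(\Sigma;\C^m),\ h(\theta)=x\Big\}.
\end{equation}
Let $\EE_\theta$ be the class of normed spaces so obtained. They are $\theta$-Hilbertian. We say
that $E$ is finitely representable in $\EE_\theta$ if its finite-dimensional subspaces embed
linearly into members of $\EE_\theta$ with distortion arbitrarily close to $1$. For
$p\in(1,\infty)\setminus\{2\}$, this holds for $L_p$ and $\mathsf S_p$ with
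$\theta=\min\{2/p,2-2/p\}$. For Hilbert spaces it holds with every $\theta$.

\begin{theorem}[Dimension reduction within $\EE_\theta$]\label{thm:int}
Fix $\theta\in(0,1)$ and let $E$ be finitely representable in $\EE_\theta$. There is $C=C(\theta)$
such that the following hold for all $n\ge3$ and $\e\in(0,1)$.
\begin{enumerate}
\item[(a)] Any $n$ points of $\B_E$ embed $\e$-isometrically into a member of $\EE_\theta$ of
dimension at most $e^{C/\e}\log n$.
\item[(b)] Any $n$ points of $E$ embed with distortion $1+\e$ into a member of $\EE_\theta$ of
dimension at most $\exp(C(\log n)^{1-\theta}/\e)$.
\end{enumerate}
Consequently, $E$ is isometric to a subspace of a uniformly convex space $Y$ such that \emph{(a)}
and \emph{(b)} hold for subsets of $Y$, with subspaces of $Y$ as targets.
\end{theorem}

The space $Y$ therefore admits both kinds of dimension reduction considered in \cite{Esk21}. We
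do not claim that the targets can be taken inside $E$. In particular, Theorem \ref{thm:int} covers
many more spaces than \cite{Ope26} but does not contain that result.

\subsection{Method of proof}
Theorems \ref{thm:main} and \ref{thm:super} rest on a comparison of $D_E$ with the approximate rank
of the duality pairing between $\B_E$ and $\B_{E^*}$. Near a point where the norm is smooth, an
additive embedding must approximately preserve a linear functional. Such points can be created by
renorming, and in a superreflexive space there are already enough of them. Duality relates
$\Delta_E$ to approximate factorization of the pairing through Hilbert space. To pass from rank
$O(\log n)$ to a bounded factorization, we embed many disjoint copies of one configuration and
apply the pigeonhole principle in a regular Milman ellipsoid of the target. Direct sums were used
in a related spirit, for sketching, in \cite{AKR18}.

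For Theorem \ref{thm:int}, we extend the points to analytic functions, use an entire window to move
them to the Hilbertian side of the strip, and apply a Gaussian projection there. The
bi-Lipschitz case needs extensions which are good at all scales simultaneously. We obtain them
from the localization of electrical flows \cite{SRS18,GNS26}. To the best of our knowledge, the
idea of using this localization for dimension reduction is due to \cite{Ope26}.

\section{Proof of Theorem \ref{thm:main}}

For a matrix $A$, let $\|A\|_\infty$ be the largest absolute value of an entry. Let $\gamma_2(A)$ be
the least value of $\max_i|u_i|\max_j|v_j|$ over Euclidean vectors with
$A_{ij}=\langle u_i,v_j\rangle$. We write $\rk_\e(A)$ and $\gamma_2^\e(A)$ for the minima of
$\rk(B)$ and $\gamma_2(B)$ over $\|A-B\|_\infty\le\e$. A standard consequence of the
Johnson--Lindenstrauss lemma (see \cite{LS09}) is that, if $A$ has at most $n\ge2$ rows and
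columns, then
\begin{equation}\label{eq:JL}
\rk_\e(A)\le C\e^{-2}\gamma_2(A)^2\log n .
\end{equation}

\subsection{Embeddings and pairing matrices}
A \emph{pairing matrix} of $E$ is a matrix $(f_j(x_i))_{i,j}$ with $x_i\in\B_E$ and
$f_j\in\B_{E^*}$. Let $R_E(n,\e)$ be the maximum of $\rk_\e(A)$ over pairing matrices with at most
$n$ rows and columns. The condition $\rk_\e(A)\le d$ is closed, so transposition and Goldstine's
theorem give $R_{E^*}=R_E$.

\begin{lemma}\label{lem:embed}
Let $n\ge2$. If $\rk_\e(A)\le d$ for every $n\times n^2$ pairing matrix of $E$, then
$D_E(n,2\e)\le d$. Moreover, for $\e\in(0,1)$, every $n$-point subset of $E$ embeds with distortion
$1+\e$ into a normed space of dimension at most $R_E(n^2,c\e/\log n)$, where $c>0$ is universal.
\end{lemma}

\begin{proof}
Given distinct $x_1,\dots,x_n$, choose a norming functional for each difference $x_i-x_j$. These
functionals define a contraction $J:E\to\ell_\infty^{n^2}$ which preserves the distances between the
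$x_i$. If the points lie in $\B_E$, the vectors $Jx_i$ are the rows of a pairing matrix, and the
rows of an approximating matrix of rank at most $d$ give the first assertion.

For the second, put $\eta=c\e/\log n$ and use the normalized differences as rows. We obtain vectors
$w_{ij}=-w_{ji}$ in a subspace of dimension at most $R_E(n^2,\eta)$ with
$\|w_{ij}-J(x_i-x_j)\|_\infty\le\eta\|x_i-x_j\|$. By \cite{FRT04,Gup01} there is a random tree on
$\{1,\dots,n\}$, in which an edge $ab$ has length $\|x_a-x_b\|$, such that the expected length of
the path from $i$ to $j$ is at most $C\|x_i-x_j\|\log n$. Let $y_i$ be the expected sum of $w_{ab}$
over the oriented edges of the path from $i$ to $1$. Then $y_i-y_j$ is the expected sum over the
path from $i$ to $j$, so
\[
\|y_i-y_j-J(x_i-x_j)\|_\infty\le Cc\e\|x_i-x_j\|.
\]
It remains to take $c$ small enough.
\end{proof}

The next lemma goes in the opposite direction.

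\begin{lemma}\label{lem:linearize}
Let $x_1,\dots,x_n\in\B_E$, let $y_1,\dots,y_m$ be unit vectors, and let $\tau\in(0,1]$ and
$\rho\ge0$. Suppose that a matrix $A$ satisfies $\|y_j\pm\tau x_i\|\le1\pm\tau A_{ij}+\rho$ for all
$i,j$ and both signs. Then
\[
\rk_{(\rho+3\e)/\tau}(A)\le D_E(n+2m+1,\e).
\]
\end{lemma}

\begin{proof}
Let $\phi$ be an $\e$-isometric embedding of $\{0,\tau x_i,\pm y_j\}$ into a normed space, with
$\phi(0)=0$. Let $\psi_j$ be a norming functional for $\phi(y_j)-\phi(-y_j)$. The numbers
$\alpha=\psi_j(\phi(y_j))$ and $\beta=-\psi_j(\phi(-y_j))$ are at most $1+\e$ and their sum is at
least $2-\e$, so both are at least $1-2\e$. For $b_{ij}=\psi_j(\phi(\tau x_i))$ we have
\[
\beta+b_{ij}\le\|y_j+\tau x_i\|+\e\qquad\text{and}\qquad\alpha-b_{ij}\le\|y_j-\tau x_i\|+\e .
\]
Hence $|b_{ij}-\tau A_{ij}|\le\rho+3\e$. The rank of $(b_{ij})$ is at most the dimension of the
target.
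\end{proof}

\begin{proposition}\label{prop:renorm}
For every nonzero $E$ there is a space $Z$ isomorphic to $\ell_2(E)$ such that
\[
\forall\ n\in\mathbb N,\ \e>0,\qquad R_{\ell_2(E)}(n,7\e)\le D_Z(3n+1,\e).
\]
\end{proposition}

\begin{proof}
For each $n$ and each rational $\e'>0$ choose a pairing matrix attaining $R_{\ell_2(E)}(n,\e')$. Let
$g_1,g_2,\dots$ list all the functionals used. Since $E$ has a complemented one-dimensional
subspace, $\ell_2(E)$ is isomorphic to $Z=\ell_2(E)\oplus\ell_2$ with the norm
\[
\|(x,t)\|_Z=\max\Big\{\|x\|,\ \tfrac12\|t\|_2,\ \sup_k|t_k+g_k(x)|\Big\}.
\]
We have $\|(x,0)\|_Z=\|x\|$, and $\|(x,e_k)\|_Z=1+g_k(x)$ whenever $\|x\|\le\frac12$. Apply Lemma
\ref{lem:linearize} with $\tau=\frac12$ and $\rho=0$ to the matrix chosen for some
$\e'\in[6\e,7\e]$.
\end{proof}

\subsection{Maurey's empirical method and sublinear dimension}
A space has nontrivial type if and only if it does not contain the spaces $\ell_1^n$ almost
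isometrically, and then its dual also has nontrivial type \cite{Pis73}. In such a space Maurey's
lemma \cite{Pis81} gives, for each $\e>0$, an integer $k$ such that every point in the convex hull
of a subset of the unit ball is within $\e$ of an average of $k$ elements of that subset. The
following covering argument comes from \cite{BPST89,AMST04}.

\begin{lemma}\label{lem:cover}
Let $E$ have nontrivial type and let $\e\in(0,1)$. There is $q=q(E,\e)\ge1$ such that, for all
$m\ge2$ and $x_1,\dots,x_m\in\B_E$, the set $\B_{E^*}$ is covered by $m^q$ balls of radius $2\e$
for the seminorm $\mathsf p(f)=\max_i|f(x_i)|$.
\end{lemma}

\begin{proof}
Choose $f_1,f_2,\ldots\in\B_{E^*}$ for as long as possible, so that each has $\mathsf p$-distance
greater than $\e$ from the convex hull of its predecessors. By separation in $\ell_\infty^m$, there
are $y_j\in\conv\{\pm x_i\}$ with $(f_j-f_l)(y_j)>\e$ for $l<j$. By Maurey's lemma with accuracy
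$\e/4$, we may replace each $y_j$ by one of $(2m)^k$ averages and retain $(f_j-f_l)(y_j)>\e/2$.
Along the indices which use a given average $y$, the values $f_j(y)\in[-1,1]$ increase by more than
$\e/2$ at each step. The process therefore stops after $M\le(1+4/\e)(2m)^k$ steps.

Every $f\in\B_{E^*}$ is now within $\mathsf p$-distance $\e$ of $\conv\{f_1,\dots,f_M\}$. By
Maurey's lemma in $E^*$, this convex hull is covered by $M^{k'}$ balls of radius $\e$, where $k'$
depends only on $E$ and $\e$.
\end{proof}

\begin{proposition}\label{prop:type}
If $E$ has nontrivial type, then $D_E(n,10\e)=O_{E,\e}(n^{1-1/(3q)})$, with $q$ as in Lemma
\ref{lem:cover}.
\end{proposition}

\begin{proof}
Let $A=(f_j(x_i))$ be an $n\times n^2$ pairing matrix and put $\delta=n^{-1/(2q)}$. Call two columns
far apart if they differ by more than $4\e$ in more than $\delta n$ entries. Choose a maximal set
$\mathcal N$ of columns which are pairwise far apart. Sample $m=\lceil5\delta^{-1}\log n\rceil$
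rows independently. Since $n^4e^{-\delta m}<1$, with positive probability any two members of
$\mathcal N$ differ by more than $4\e$ in a sampled row. Lemma \ref{lem:cover} gives
$|\mathcal N|\le m^q$.

By maximality, $A=A_1+A_2+A_3$, where the columns of $A_1$ belong to $\mathcal N$,
$\|A_2\|_\infty\le4\e$, and each column of $A_3$ has at most $\delta n$ nonzero entries, all in
$[-2,2]$. Thus $\gamma_2(A_3)\le2\sqrt{\delta n}$, and \eqref{eq:JL} yields
\[
\rk_{5\e}(A)\le m^q+C\e^{-2}\delta n\log n=O_{E,\e}(n^{1-1/(3q)}).
\]
Now apply Lemma \ref{lem:embed}.
\end{proof}

\subsection{Curvature and factorization}
The next lemma is a dual form of \eqref{eq:delta}. It is proved by a change of density of the kind
used in \cite[Sections 1 and 2]{Pis10}.

\begin{lemma}\label{lem:curv}
Let $\delta\in(0,1)$. Every pairing matrix $A$ of $E$ satisfies
$\gamma_2^{\Delta_E(\delta)}(A)\le\Delta_E(\delta)/\delta$. Conversely, if $\gamma_2^\e(A)\le\Gamma$
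for every pairing matrix of $E$, then $\Delta_E(\delta)\le\e+\Gamma\delta$.
\end{lemma}

\begin{proof}
We may assume that $A=(f_j(x_i))$ is square. By separation, the first assertion amounts to showing
that every matrix $b$ satisfies
\begin{equation}\label{eq:dual}
\sum_{i,j}b_{ij}A_{ij}\le\Delta_E(\delta)\Big(\sum_{i,j}|b_{ij}|+\frac{\gamma_2^*(b)}{\delta}\Big),
\end{equation}
where $\gamma_2^*$ is the norm dual to $\gamma_2$. The classical description of $\gamma_2^*$
\cite[Proposition 1.2]{Pis10} gives $b_{ij}=\lambda_is_{ij}\mu_j$ with $\|(s_{ij})\|\le\delta$ and
$\|\lambda\|_2^2,\|\mu\|_2^2\le\gamma_2^*(b)/\delta$. With the convention $0/0=0$, set
\[
\alpha_i=\Big(\lambda_i^2+\sum_j|b_{ij}|\Big)^{1/2},\qquad
\beta_j=\Big(\mu_j^2+\sum_i|b_{ij}|\Big)^{1/2},\qquad t_{ij}=\frac{b_{ij}}{\alpha_i\beta_j}.
\]
The matrix $T=(t_{ij})$ is obtained from $(s_{ij})$ by multiplication with diagonal contractions, so
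$\|T\|\le\delta$. The Cauchy--Schwarz inequality gives $\||T|\|\le1$. Hence
\[
\sum_{i,j}b_{ij}A_{ij}=\sum_{i,j}t_{ij}(\beta_jf_j)(\alpha_ix_i)\le
\Delta_E(\delta)\|\alpha\|_2\|\beta\|_2,
\]
which implies \eqref{eq:dual}.

For the converse, let $T$ be admissible in \eqref{eq:delta}. Write unit vectors of $\ell_2^n(E)$ and
$\ell_2^n(E^*)$ as $(\alpha_ix_i)$ and $(\beta_jf_j)$, with $\|\alpha\|_2=\|\beta\|_2=1$ and $x_i,f_j$
in the unit balls. Decompose $f_j(x_i)=\langle u_i,v_j\rangle+r_{ij}$, where $|u_i|\le\Gamma$,
$|v_j|\le1$ and $|r_{ij}|\le\e$. In the sum $\sum t_{ji}\alpha_i\beta_jf_j(x_i)$, the first part
contributes at most $\Gamma\|T\|$ and the second at most $\e\||T|\|$.
\end{proof}

Lemma \ref{lem:curv} and \eqref{eq:JL} give
\begin{equation}\label{eq:Rupper}
R_E\big(n,2\Delta_E(\delta)\big)\le C\delta^{-2}\log n .
\end{equation}
Together with Lemma \ref{lem:embed}, this proves \eqref{eq:upper} and Corollary \ref{cor:polylog}.

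For the reverse implication we use Pisier's regular form of Milman's ellipsoid theorem
\cite[Corollary 7.16]{Pis89}. There is a universal $C_0\ge1$ such that every $d$-dimensional normed
space $X$ carries a Euclidean norm $|\cdot|$ with the following property. For all $t\ge1$, the set
$\B_X$ is covered by at most $e^{C_0d/t}$ balls of radius $t$ for $|\cdot|$, and $\B_{X^*}$ is
covered by at most $e^{C_0d/t}$ balls of radius $t$ for the dual norm $|\cdot|_*$.

\begin{proposition}\label{prop:amplify}
Fix $\e\in(0,1)$ and $\kappa\ge1$. If $R_{\ell_2(E)}(n,\e)\le\kappa\log n$ for all large $n$, then
\[
\forall\ \delta\in(0,1),\qquad\Delta_E(\delta)\le4\e+C\kappa^2\delta,
\]
where $C$ is universal.
\end{proposition}

\begin{proof}
Let $A$ be an $m\times m$ pairing matrix of $E$ and let $N$ be large. The block diagonal matrix with
$N$ copies of $A$ is a pairing matrix of $\ell_2(E)$. Approximate it within $\e$ by a matrix of rank
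$d\le2\kappa\log N$, and let $X\subseteq\ell_\infty^{mN}$ be the row space of the latter. Its rows
$w_{ia}\in2\B_X$ and the coordinate functionals $\psi_{jb}\in\B_{X^*}$ satisfy
\begin{equation}\label{eq:block}
\forall\ i,j\le m,\ a,b\le N,\qquad|\psi_{jb}(w_{ia})-A_{ij}\mathbf 1_{a=b}|\le\e .
\end{equation}
Put $t=4C_0\kappa$. The ellipsoid theorem partitions each of $\B_X$ and $\B_{X^*}$ into at most
$\sqrt N$ cells of diameter at most $2t$, for $|\cdot|$ and $|\cdot|_*$ respectively.

For each $i$, partition $\{1,\dots,N\}$ according to the cell containing $w_{ia}/2$. For each $j$,
partition it according to the cell containing $\psi_{ja}$. At most $2m(m+1)\sqrt N$ indices belong
to a class of size at most $m+1$ in one of these $2m$ partitions. For large $N$ there is therefore
an index $a$ all of whose classes have at least $m+2$ elements. Choose $b_i\ne a$ in its class for
the row index $i$, and then $c_j\notin\{a,b_1,\dots,b_m\}$ in its class for the column index $j$.
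Set
\[
u_i=w_{ia}-w_{ib_i}\qquad\text{and}\qquad v_j=\psi_{ja}-\psi_{jc_j}.
\]
Then $|u_i|\le4t$ and $|v_j|_*\le2t$. Of the four terms of $v_j(u_i)$, only $\psi_{ja}(w_{ia})$ lies
in a diagonal block, so \eqref{eq:block} gives $|v_j(u_i)-A_{ij}|\le4\e$. Thus
$\gamma_2^{4\e}(A)\le8t^2$ regardless of $m$, and Lemma \ref{lem:curv} applies.
\end{proof}

\subsection{The Euclidean rate}
The following counting argument is modelled on the encoding method of Larsen and Nelson \cite{LN17}.

\begin{proposition}\label{prop:type2}
If $R_{\ell_2(E)}(n,\e)\le K\e^{-2}\log n$ for all $n\ge2$ and $\e\in(0,1)$, then $E$ has type $2$.
\end{proposition}

\begin{proof}
Fix $x_1,\dots,x_k\in\B_E$ and independent random signs $r_1,\dots,r_k$. Choose a norming functional
$F\in L_2(\{-1,1\}^k;E^*)$ for $\sum r_sx_s$, and let $c_s\in[-1,1]$ be its value at $r_sx_s$. Thus
$\sum c_s=\|\sum r_sx_s\|_{L_2(E)}$. For $t\in(0,1]$, let $I=\{s:t/2<c_s\le t\}$. We claim that
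$|I|\le CK/t^2$.

Assume that $I\neq\varnothing$, let $N$ be large, and take independent signs $r_{sa}$ for $s\le k$ and
$a\le N$. For $\alpha\in\{1,\dots,N\}^I$ put $F_\alpha=F(r_{1\alpha_1},\dots,r_{k\alpha_k})$, where
$\alpha_s=1$ for $s\notin I$. The value of $F_\alpha$ at $r_{sa}x_s$ is $c_s\mathbf 1_{a=\alpha_s}$.
Put $M=|I|N$ and consider
\[
V=\big\{(t^{-1}c_s\mathbf 1_{a=\alpha_s})_{s\in I,\,a\le N}:\ \alpha\in\{1,\dots,N\}^I\big\}
\subseteq\B_{\ell_\infty^M}.
\]
This set has $N^{|I|}$ elements and is $\frac12$-separated. The space $L_2(E)$ over a finite cube is
isometric to a subspace of $\ell_2(E)$. By hypothesis, with $n=M^2$, every $n$-tuple from $V$ can
therefore be approximated within $1/20$ by vectors spanning a space of dimension at most
\[
d=\min\{M,\lceil400Kt^{-2}\log n\rceil\}.
\]

Among the approximating vectors choose a basis of maximal volume. By Cramer's rule all the others
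have coefficients in $[-1,1]$ in this basis. Round the basis vectors to the grid
$(20d)^{-1}\mathbb Z^M\cap[-2,2]^M$. Every member of the original tuple is within $1/10$ of the span
$W$ of the rounded vectors. There are at most $(80d+1)^{Md}$ possible spaces $W$. Each is within
$1/10$ of at most $9^d$ elements of $V$, by a volume comparison, since the nearest points in $W$
have norm at most $11/10$ and are $3/10$-separated. Counting $n$-tuples gives
\[
|V|^n\le(80d+1)^{Md}\,9^{dn}.
\]
For large $N$ it follows that $N^{|I|}\le10^d$. Letting $N\to\infty$ proves the claim.

Summing over $t=2^{-l}$, we obtain
\[
\Big\|\sum_{s=1}^kr_sx_s\Big\|_{L_2(E)}\le\sum_{l\ge0}2^{-l}\min\{k,CK4^l\}\le C'\sqrt{Kk}.
\]
The passage to type $2$ is standard. Given arbitrary nonzero vectors $x_s$, replace each by
$m_s=\lceil\|x_s\|^2/\eta^2\rceil$ copies of $x_s/\sqrt{m_s}$, apply the last estimate after scaling
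by $\eta$, and let $\eta\to0$. The central limit theorem yields the Gaussian type $2$ inequality,
which implies the Rademacher one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $Z$ be isomorphic to $\ell_2(E)$. Nontrivial type passes from $E$ to $Z$, and
$\Delta_Z\le C\Delta_{\ell_2(E)}=C\Delta_E$. The upper bounds thus follow from Proposition
\ref{prop:type} and \eqref{eq:upper}, using $\Delta_E(\delta)=O(\delta^\theta)$ in (iii) and
$\Delta_E(\delta)=O(\delta)$ in (iv).

For the converses, take $Z$ from Proposition \ref{prop:renorm}, so that each assumed estimate passes
to $R_{\ell_2(E)}$. If $E$ has trivial type, it contains $2$-isomorphic copies of $\ell_1^n$. By the
Hahn--Banach theorem, $H/2$ is then a pairing matrix for each $n\times n$ Walsh matrix $H$. All
singular values of $H$ equal $\sqrt n$, so its squared Hilbert--Schmidt distance from any matrix of
rank $d$ is at least $n(n-d)$. Hence $\rk_{1/4}(H/2)\ge3n/4$, which proves (i).

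In (ii), Proposition \ref{prop:amplify} gives $\limsup_{\delta\to0}\Delta_E(\delta)\le4\e$ for every
$\e$. In (iii) it gives $\Delta_E(\delta)\le4\e+C\e^{-C}\delta$. Optimizing over $\e$ yields a power
bound, and Pisier's theorem applies. In (iv), since $R_{\ell_2(E^*)}=R_{\ell_2(E)}$, Proposition
\ref{prop:type2} shows that both $E$ and $E^*$ have type $2$. So $E$ has type $2$ and cotype $2$,
and it is isomorphic to a Hilbert space by Kwapie\'n's theorem \cite{Kwa72}.
\end{proof}

\section{Proof of Theorem \ref{thm:super}}

We show that a superreflexive norm has enough points of smoothness to apply Lemma
\ref{lem:linearize}. They are found by a smooth perturbation argument, as in \cite{BP87}. See
\cite{BJLPS99} for related results on uniform affine approximation.

\begin{proposition}\label{prop:smooth}
If $E$ is superreflexive, there are $C,\beta>0$ such that
\[
\forall\ n\in\mathbb N,\ \e\in(0,1),\qquad R_E(n,C\e^\beta)\le D_E(6n^2,\e).
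\]
\end{proposition}

\begin{proof}
By Pisier's renorming theorem \cite{Pis75}, there are $s\in(1,2]$, $K\ge1$ and a norm $|\cdot|$ with
$\|x\|\le|x|\le K\|x\|$ and
\[
\forall\ w,h\in E,\qquad|w+h|^s+|w-h|^s\le2|w|^s+K|h|^s .
\]
Let $(f_j(x_i))$ be a nonzero $n\times n$ pairing matrix, let $F$ be the span of the $x_i$, and put
$L=5K^3$. Let $\mathcal G\subseteq\B_{F^*}$ consist of all norming functionals of those unit vectors
$y\in F$ which satisfy
\begin{equation}\label{eq:smooth}
\forall\ h\in F,\qquad\|y+h\|+\|y-h\|\le2+L\|h\|^s .
\end{equation}
The set $\mathcal G$ is compact and symmetric. We claim that
$\frac34\B_{F^*}\subseteq\conv\mathcal G$.

Given a unit vector $x\in F$, let $z$ maximize $\|z\|-4^{s-1}|z-x|^s$ on $F$. Comparison with $x$
gives
\[
4^{s-1}|z-x|^s\le\|z\|-1\le|z-x|,
\]
so $|z-x|\le\frac14$ and $1\le\|z\|\le\frac54$. Comparison with $z\pm h$ gives
$\|z+h\|+\|z-h\|\le2\|z\|+4K^3\|h\|^s$. Therefore $z/\|z\|$ satisfies \eqref{eq:smooth}. A norming
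functional $g$ for $z$ belongs to $\mathcal G$ and has $g(x)\ge\frac34$. The claim follows by
separation.

By Carath\'eodory's theorem, all the functionals $\frac34f_j|_F$ lie in the convex hull of
$m\le n(n+1)$ elements $g_1,\dots,g_m$ of $\mathcal G$. Let $y_1,\dots,y_m$ be corresponding unit
vectors. Since $\|y_l-h\|\ge1-g_l(h)$, inequality \eqref{eq:smooth} gives
$\|y_l+h\|\le1+g_l(h)+L\|h\|^s$. Apply Lemma \ref{lem:linearize} with $\tau=\e^{1/s}$ and
$\rho=L\e$. It approximates $(g_l(x_i))$ within $(L+3)\e^{1-1/s}$ by a matrix of rank at most
$D_E(6n^2,\e)$. Taking convex combinations of columns increases neither the rank nor the error.
Multiplying by $4/3$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:super}]
The space $\ell_2(E)$ is superreflexive. For (a), use Proposition \ref{prop:smooth} in place of
Proposition \ref{prop:renorm} in the proof of Theorem \ref{thm:main}. For (b), extend functionals
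from subspaces and lift vectors from quotients. Since $R_{E^*}=R_E$, this gives
$R_F(n,C\e)\le R_E(n,\e)$. Now (b) and (c) follow from Lemma \ref{lem:embed} and Proposition
\ref{prop:smooth}.
\end{proof}

\begin{remark}
The subpolynomial regime can be described in the same way. Let $\Delta_E^{(n)}$ be defined by
\eqref{eq:delta} with $n$ fixed. If $E$ is superreflexive, then $D_E(n,\e)\le n^{o(1)}$ for every
$\e>0$ if and only if $\Delta_E^{(n)}(n^{-c})\to0$ for every $c>0$. Indeed, by Lemma
\ref{lem:embed} and Proposition \ref{prop:smooth} we may replace $D_E$ by $R_E$, and the proof of
Lemma \ref{lem:curv} preserves the size of the matrices. One direction then follows from
\eqref{eq:JL}, and the other from the bound $\gamma_2(B)\le\sqrt{\rk B}\,\|B\|_\infty$ given by
John's theorem.
\end{remark}

\section{Proof of Theorem \ref{thm:int}}

In this section constants depend only on $\theta$, and $\langle\cdot,\cdot\rangle$ denotes a
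bilinear pairing. A function evaluated at $\zeta\in\partial\Sigma$ is measured in the norm attached
to $\zeta$. The harmonic measure of $\Sigma$ at $\theta$ is $(1-\theta)\omega_0+\theta\omega_1$,
where $\omega_k$ is a probability measure on the line $\operatorname{Re}\zeta=k$ with a bounded,
exponentially decaying density.

We use two standard facts from \cite{CCRSW82}. First, the dual of the norm \eqref{eq:interp} is
obtained by interpolating the dual norms. Second, $\log\|h(\theta)\|$ is at most the harmonic
average of $\log\|h(\zeta)\|_\zeta$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\forall\ h\in H^\infty(\Sigma;\C^m),\qquad
\|h(\theta)\|\le\Big(\int\|h\|^2\dd\omega_0\Big)^{\frac{1-\theta}2}
\Big(\int\|h\|^2\dd\omega_1\Big)^{\frac\theta2}.
\end{equation}

\subsection{Random projections of analytic functions}
Let $\HH$ be a separable complex Hilbert space. Let $\mathcal U$ and $\mathcal V$ be families of at
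most $n^2$ bounded analytic functions on $\Sigma$, continuous up to the boundary, with values in
$\HH$ and $\HH^*$ respectively. For $u\in\mathcal U$ put
\[
N_0(u)=\Big(\int\max_{v\in\mathcal V}|\langle u,v\rangle|^2\dd\omega_0\Big)^{1/2},\qquad
N_1(u)=\Big(\int\|u\|^2\dd\omega_1\Big)^{1/2}.
\]

\begin{lemma}\label{lem:compress}
Let $n\ge3$, $M\ge1$ and $\sigma\in(0,1)$. Suppose that $\int\|u\|^2\dd\omega_k\le M^2$ for
$u\in\mathcal U$ and $k=0,1$. Suppose also that every $v\in\mathcal V$ has norm at most $M$
everywhere, and at most $1$ when $\operatorname{Re}\zeta=1$. Then there are $X\in\EE_\theta$ with
$\dim X\le CM^4\sigma^{-2}\log n$ and a linear map $G:\HH\to X$ such that every $u\in\mathcal U$
satisfies
\[
\frac{\max_{v\in\mathcal V}|\langle u(\theta),v(\theta)\rangle|-\sigma}{1+\sigma}
\le\|Gu(\theta)\|_X\le(1+\sigma)\big(N_0(u)+\sigma\big)^{1-\theta}N_1(u)^\theta .
\]
\end{lemma}

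\begin{proof}
Identify $\HH$ and $\HH^*$ with sequence spaces using dual orthonormal bases, and truncate all
functions to the first $L$ coordinates. Norms do not increase. By dominated convergence, for large
$L$ the maximal change in the pairings is less than $\sigma/3$, both at $\theta$ and in
$L_2(\omega_0)$. We work with the truncated functions and include the truncation in the final map.

Let $G$ be a $d\times L$ matrix of independent real centered Gaussians of variance $1/d$, and put
$Q(x,y)=\langle Gx,Gy\rangle-\langle x,y\rangle$. Bernstein's inequality gives
\[
\forall\ x,y\in\C^L,\ q\in[2,d],\qquad
\big(\mathbb E|Q(x,y)|^q\big)^{1/q}\le C\sqrt{q/d}\,\|x\|_2\|y\|_2 .
\]
Take $q=2\log n$, so that taking a maximum of $O(n^4)$ random variables costs only a constant factor
in $L_q$. Consider the random variables
\[
|Q(u(\theta),v(\theta))|,\qquad
\Big(\int\max_{v\in\mathcal V}|Q(u,v)|^2\dd\omega_0\Big)^{1/2},\qquad
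\frac{\int|Q(w,\overline w)|\dd\omega_1}{\int\|w\|_2^2\dd\omega_1},
\]
where $u\in\mathcal U$, $v\in\mathcal V$ and $w\in\mathcal U\cup\mathcal V$ is nonzero. By Minkowski's
inequality and the bound $\|u(\theta)\|\le M$, each has $L_q$ norm at most $CM^2\sqrt{q/d}$. For some
$d\le CM^4\sigma^{-2}\log n$ we can therefore fix $G$ so that all of them are at most $\sigma/3$.

Equip $\C^d$ with the Euclidean norm when $\operatorname{Re}\zeta=1$, and with
\[
\|x\|_\zeta=\max_{v\in\mathcal V}|\langle x,Gv(\zeta)\rangle|+\tau\|x\|_2
\]
when $\operatorname{Re}\zeta=0$. Here $\tau>0$ is so small that $\tau\|Gu(\zeta)\|_2\le\sigma/3$ for
all $u$ and $\zeta$. Let $X\in\EE_\theta$ be the interpolated space. The upper bound follows from
\eqref{eq:jensen} applied to $Gu$. On the line $\operatorname{Re}\zeta=0$ each $Gv$ has dual norm at
most $1$, and $\int\|Gv\|_2^2\dd\omega_1\le1+\sigma$. By duality and \eqref{eq:jensen},
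$\|Gv(\theta)\|_{X^*}\le1+\sigma$. This gives the lower bound.
\end{proof}

\subsection{Analytic liftings}
Let $\mathcal P$ be the set of pairs $e=(i,j)$ with $1\le i<j\le n$, and write
$\nabla_ey=y_i-y_j$. The next lemma is due to Gurel-Gurevich, Nachmias and Sachdeva \cite{GNS26},
who improved a bound of Schild, Rao and Srivastava \cite{SRS18}. We recall the short heat flow
proof.

\begin{lemma}\label{lem:flow}
Given positive weights $(c_e)_{e\in\mathcal P}$, let $\Pi$ be the orthogonal projection of
$\R^{\mathcal P}$ onto the range of the map $Sy=(\sqrt{c_e}\,\nabla_ey)_{e\in\mathcal P}$. Then
$\||\Pi|\|\le2\log n$.
\end{lemma}

\begin{proof}
It suffices to bound $\langle|\Pi|w,w\rangle$ for a unit vector $w$ with positive entries. Define a
probability measure by $\mu_i=\frac12\sum_{e\ni i}w_e^2$, and regard $S$ as an operator on
$L_2(\mu)$. For $t>0$ the function $p_t^a=e^{-tS^*S}(\mathbf 1_{\{a\}}/\mu_a)$ is a positive
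probability density with respect to $\mu$, and it tends to $1$ as $t\to\infty$. The spectral theorem
gives
\[
\Pi=2\int_0^\infty Se^{-2tS^*S}S^*\dd t=2\int_0^\infty\sum_a\mu_a\,(Sp_t^a)\otimes(Sp_t^a)\dd t .
\]
Use Cauchy--Schwarz and the inequality
$(\alpha-\beta)^2\le\frac{\alpha+\beta}2(\alpha-\beta)(\log\alpha-\log\beta)$. For $p=p_t^a$ we get
\[
\Big(\sum_ew_e|(Sp)_e|\Big)^2\le\Big(\sum_i\mu_ip_i\Big)\sum_ec_e\,\nabla_ep\,\nabla_e\log p
=-\frac{\mathrm d}{\mathrm dt}\sum_i\mu_ip_i\log p_i .
\]
The right side integrates to $\log(1/\mu_a)$. Hence
$\langle|\Pi|w,w\rangle\le2\sum_a\mu_a\log(1/\mu_a)\le2\log n$.
\end{proof}

To prove (a) and (b) we may assume that $E\in\EE_\theta$. Fix distinct $x_1,\dots,x_n\in E$, put
$\ell_e=\|\nabla_ex\|$, and let $\eta\in(0,1)$. By \eqref{eq:interp} and duality, there are bounded
analytic functions $h_e,f_e$ such that
\begin{equation}\label{eq:extremal}
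h_e(\theta)=\frac{\nabla_ex}{\ell_e},\qquad\langle h_e(\theta),f_e(\theta)\rangle\ge1-\eta,\qquad
\|h_e(\zeta)\|_\zeta\le1+\eta,\qquad\|f_e(\zeta)\|_\zeta^*\le1
\end{equation}
for almost every $\zeta\in\partial\Sigma$. We treat the two cases together by setting
\[
\lambda_e=1,\ \Lambda=1\ \text{ in case (a)},\qquad\qquad
\lambda_e=\ell_e,\ \Lambda=\log n\ \text{ in case (b)}.
\]
A \emph{lifting} is a tuple $g=(g_1,\dots,g_n)$ of bounded analytic functions with
$\nabla_eg(\theta)=\nabla_ex$ for all $e$. It determines bounded analytic functions $r_e$ by
\begin{equation}\label{eq:defect}
\nabla_eg(z)=\ell_eh_e(z)+\lambda_e(z-\theta)r_e(z).
\end{equation}
Let $P_\sigma(t)=\frac{\sigma}{\pi(\sigma^2+t^2)}$ and, for $k=0,1$, write
$\|r\|_{(k)}^2=\int_\R\|r(k+it)\|^2P_1(t)\dd t$.

\begin{lemma}\label{lem:lift}
There is a lifting with $\|r_e\|_{(1)}\le C$ and $\|r_e\|_{(0)}\le C\Lambda$ for every
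$e\in\mathcal P$.
\end{lemma}

\begin{proof}
On the boundary, $|\zeta-\theta|\ge\min\{\theta,1-\theta\}$. In case (a) it therefore suffices to
choose $g_i(\theta)=x_i$ with boundary norms at most $2$.

In case (b), consider the nonnegative convex functions
$\Phi_e(g)=\|r_e\|_{(1)}^2+\Lambda^{-2}\|r_e\|_{(0)}^2$ on the affine space of liftings. Let
$(\pi_e)$ be a strictly positive probability vector. Take $S$ and $\Pi$ as in Lemma \ref{lem:flow}
with $c_e=\pi_e/\ell_e^2$, and put $H=(\sqrt{\pi_e}\,h_e)_e$. Using a linear right inverse of $S$ on
its range, choose $g$ with $Sg=\Pi H$. Since $H(\theta)=Sx$, this is a lifting, and
\[
\big((z-\theta)\sqrt{\pi_e}\,r_e(z)\big)_e=(\Pi-I)H(z).
\]
The operator $\Pi-I$ is a contraction on Hilbert space valued $\ell_2$. By Lemma \ref{lem:flow}, it
has norm at most $1+2\log n$ on $\ell_2$ with values in any normed space. Thus
$\sum_e\pi_e\Phi_e(g)\le C_1$, with $C_1$ independent of $\pi$.

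If no lifting had $\max_e\Phi_e(g)<3C_1$, separation in $\R^{\mathcal P}$ would give a probability
vector $\pi$ with $\sum_e\pi_e\Phi_e(g)\ge3C_1$ for every lifting. The average of $\pi$ and the
uniform vector would then contradict the previous paragraph.
\end{proof}

\subsection{An entire window and the end of the proof}
Put $\sigma=\eta\Lambda^{\theta-1}$ and define the entire functions
\[
\varphi(t)=\frac{c}{\sqrt\sigma}\Big(\frac{\sin(t/\sigma)}{t/\sigma}\Big)^2
\qquad\text{and}\qquad\chi(t)=it\varphi(t),
\]
where the universal constant $c>0$ is chosen so that $\int_\R\varphi^2=1$. For $t\in\R$ and
$|y|\le2$,
\begin{equation}\label{eq:window}
|\chi(t)|^2\le C\sigma^2P_\sigma(t)\qquad\text{and}\qquad
|\varphi(t+iy)|^2+|\chi(t+iy)|^2\le e^{C/\sigma}P_1(t).
\end{equation}
Let $\HH$ be the Hilbert space of functions $u:\R\to\C^m$ with
$\|u\|^2=\int\|u(s)\|_{1+is}^2\dd s<\infty$. Its dual is defined in the same way from the dual
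norms. For bounded analytic $h$ and $\psi\in\{\varphi,\chi\}$, define
\[
U_\psi h(z)=\big(s\mapsto\psi(s+i(z-1))\,h(1+is)\big).
\]
By \eqref{eq:window}, this $\HH$-valued function is bounded and analytic in a neighbourhood of
$\overline\Sigma$. Take the lifting from Lemma \ref{lem:lift} and set
\[
a_e=U_\varphi h_e,\qquad b_e=U_\chi r_e,\qquad v_e=U_\varphi f_e,\qquad\xi_i=U_\varphi g_i(\theta),
\]
where $v_e$ is regarded as $\HH^*$-valued. Since $1+is-\theta=i(s+i(\theta-1))$, identity
\eqref{eq:defect} becomes
\begin{equation}\label{eq:split}
\nabla_e\xi=\ell_ea_e(\theta)+\lambda_eb_e(\theta).
\end{equation}

We shall apply Lemma \ref{lem:compress} to $\mathcal U=\{a_e,b_e\}_{e\in\mathcal P}$ and
$\mathcal V=\{v_e\}_{e\in\mathcal P}$. A translation of the variable gives
\begin{equation}\label{eq:norm1}
\|U_\psi h(\zeta)\|^2=\int_\R|\psi(t)|^2\,\|h(\zeta+it)\|^2\dd t
\qquad\text{when }\operatorname{Re}\zeta=1.
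\end{equation}
The pairing $\langle U_\psi h(z),v_e(z)\rangle$ is the integral of
$(\psi\varphi)(-i(w-z))\langle h(w),f_e(w)\rangle$ over the line $\operatorname{Re}w=1$. Moving the
contour to $\operatorname{Re}w=\operatorname{Re}z$, with dominated convergence at the boundary, we
get
\begin{equation}\label{eq:shift}
\forall\ z\in\overline\Sigma,\qquad\langle U_\psi h(z),v_e(z)\rangle
=\int_\R\psi(t)\varphi(t)\,\langle h(z+it),f_e(z+it)\rangle\dd t .
\end{equation}

By \eqref{eq:extremal}, \eqref{eq:norm1} and \eqref{eq:shift}, we have
$N_0(a_e),N_1(a_e)\le1+\eta$, and $\|v_e(\zeta)\|\le1$ when $\operatorname{Re}\zeta=1$. The function
$\langle h_e,f_e\rangle$ is bounded by $2$ on $\Sigma$, so its derivative is bounded by $C$ on the
line $\operatorname{Re}z=\theta$. As $\int|t|\varphi(t)^2\dd t\le C\sigma$, formula
\eqref{eq:shift} gives
\[
|\langle a_e(\theta),v_e(\theta)\rangle|\ge1-\eta-C\sigma .
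\]

The densities of $\omega_0$ and $\omega_1$ are at most $CP_1$, and
$P_1*P_\sigma=P_{1+\sigma}\le2P_1$. Use \eqref{eq:norm1} for $k=1$, and \eqref{eq:shift} with
Cauchy--Schwarz for $k=0$. In both cases the first estimate in \eqref{eq:window} yields
\[
N_k(b_e)^2\le\iint|\chi(t)|^2\,\|r_e(\zeta+it)\|^2\dd t\dd\omega_k(\zeta)
\le C\sigma^2\|r_e\|_{(k)}^2 .
\]
Hence $N_0(b_e)\le C\sigma\Lambda$ and $N_1(b_e)\le C\sigma$. The second estimate in
\eqref{eq:window} bounds $a_e$ and $v_e$ by $e^{C/\sigma}$ on $\overline\Sigma$. Together with
$P_1*P_1\le2P_1$, it also gives $\int\|b_e\|^2\dd\omega_k\le e^{C/\sigma}\|r_e\|_{(1)}^2$ for
$k=0,1$.

Lemma \ref{lem:compress} therefore applies with $M=e^{C/\sigma}$. It provides $X\in\EE_\theta$ with
\[
\dim X\le\exp(C\Lambda^{1-\theta}/\eta)\log n
\]
and a linear map $G:\HH\to X$ such that, for every $e\in\mathcal P$,
\[
\big|\|Ga_e(\theta)\|_X-1\big|\le C\eta\qquad\text{and}\qquad
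\|Gb_e(\theta)\|_X\le C(\sigma\Lambda)^{1-\theta}\sigma^\theta=C\eta .
\]
By \eqref{eq:split}, the points $y_i=G\xi_i$ satisfy
$|\|\nabla_ey\|_X-\ell_e|\le C\eta(\ell_e+\lambda_e)$. Taking $\eta$ to be a small multiple of $\e$
proves (a) and (b).

For the last assertion, choose a sequence $(X_k)$ in $\EE_\theta$ which is dense in each dimension
for the Banach--Mazur distance, and put $Y=E\oplus_2(\bigoplus_kX_k)_2$. Interpolation commutes with
finite $\ell_2$-sums, so $Y$ is finitely representable in $\EE_\theta$. Thus (a) and (b) apply to
$Y$, and their targets embed linearly into $Y$ with distortion arbitrarily close to $1$.

Finally, the map $(x,y)\mapsto(\frac{x+y}2,\frac{x-y}2)$ has norm at most $1$ on $\ell_\infty^2$
with values in any normed space, and norm $2^{-1/2}$ on Hilbert space valued $\ell_2^2$. By
interpolation, every member of $\EE_\theta$ satisfies
\[
\Big\|\frac{x+y}2\Big\|^{2/\theta}+\Big\|\frac{x-y}2\Big\|^{2/\theta}
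\le\frac{\|x\|^{2/\theta}+\|y\|^{2/\theta}}2 .
\]
This inequality passes to $Y$, which is therefore uniformly convex. \qed

\begin{thebibliography}{CCRSW82}
\small
\bibitem[AKR18]{AKR18} A.~Andoni, R.~Krauthgamer and I.~Razenshteyn. Sketching and embedding are
equivalent for norms. \emph{SIAM J. Comput.} 47, 2018.
\bibitem[AR92]{AR92} J.~Arias-de-Reyna and L.~Rodr\'iguez-Piazza. Finite metric spaces needing high
dimension for Lipschitz embeddings in Banach spaces. \emph{Israel J. Math.} 79, 1992.
\bibitem[AMST04]{AMST04} S.~Artstein, V.~Milman, S.~Szarek and N.~Tomczak-Jaegermann. On convexified
packing and entropy duality. \emph{Geom. Funct. Anal.} 14, 2004.
\bibitem[BG16]{BG16} Y.~Bartal and L.-A.~Gottlieb. Dimension reduction techniques for $\ell_p$
($1\le p\le2$), with applications. SoCG 2016. arXiv:1408.1789.
\bibitem[BJLPS99]{BJLPS99} S.~Bates, W.~B.~Johnson, J.~Lindenstrauss, D.~Preiss and G.~Schechtman.
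Affine approximation of Lipschitz functions and nonlinear quotients. \emph{Geom. Funct. Anal.} 9, 1999.
\bibitem[BP87]{BP87} J.~M.~Borwein and D.~Preiss. A smooth variational principle with applications
to subdifferentiability and to differentiability of convex functions. \emph{Trans. Amer. Math.
Soc.} 303, 1987.
\bibitem[BPST89]{BPST89} J.~Bourgain, A.~Pajor, S.~Szarek and N.~Tomczak-Jaegermann. On the duality
problem for entropy numbers of operators. \emph{Lecture Notes in Math.} 1376, 1989.
\bibitem[CCRSW82]{CCRSW82} R.~Coifman, M.~Cwikel, R.~Rochberg, Y.~Sagher and G.~Weiss. A theory of
complex interpolation for families of Banach spaces. \emph{Adv. Math.} 43, 1982.
\bibitem[Esk21]{Esk21} A.~Eskenazis. $\e$-isometric dimension reduction for incompressible subsets
of $\ell_p$. arXiv:2109.06602, 2021.
\bibitem[FRT04]{FRT04} J.~Fakcharoenphol, S.~Rao and K.~Talwar. A tight bound on approximating
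arbitrary metrics by tree metrics. \emph{J. Comput. System Sci.} 69, 2004.
\bibitem[Gup01]{Gup01} A.~Gupta. Steiner points in tree metrics don't (really) help. SODA 2001.
\bibitem[GNS26]{GNS26} O.~Gurel-Gurevich, A.~Nachmias and S.~Sachdeva. A tight bound on localization
of electrical flows. Preprint, 2026.
\bibitem[JL84]{JL84} W.~B.~Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a
Hilbert space. \emph{Contemp. Math.} 26, 1984.
\bibitem[JLS87]{JLS87} W.~B.~Johnson, J.~Lindenstrauss and G.~Schechtman. On Lipschitz embedding of
finite metric spaces in low dimensional normed spaces. \emph{Lecture Notes in Math.} 1267, 1987.
\bibitem[JN10]{JN10} W.~B.~Johnson and A.~Naor. The Johnson--Lindenstrauss lemma almost
characterizes Hilbert space, but not quite. \emph{Discrete Comput. Geom.} 43, 2010.
\bibitem[Kwa72]{Kwa72} S.~Kwapie\'n. Isomorphic characterizations of inner product spaces by
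orthogonal series with vector valued coefficients. \emph{Studia Math.} 44, 1972.
\bibitem[LN17]{LN17} K.~G.~Larsen and J.~Nelson. Optimality of the Johnson--Lindenstrauss lemma.
FOCS 2017.
\bibitem[LS09]{LS09} T.~Lee and A.~Shraibman. An approximation algorithm for approximation rank.
CCC 2009.
\bibitem[Mat96]{Mat96} J.~Matou\v sek. On the distortion required for embedding finite metric spaces
into normed spaces. \emph{Israel J. Math.} 93, 1996.
\bibitem[NR26]{NR26} A.~Naor and K.~Ren. A threshold phenomenon for embeddings of Euclidean
snowflakes and impossibility of dimension reduction. arXiv:2609.01079, 2026.
\bibitem[Ope26]{Ope26} OpenAI. Subpolynomial dimension reduction in $L_p$. Preprint,
github.com/openai/math, 2026.
\bibitem[Pis73]{Pis73} G.~Pisier. Sur les espaces de Banach qui ne contiennent pas uniform\'ement
de $\ell^1_n$. \emph{C. R. Acad. Sci. Paris} 277, 1973.
\bibitem[Pis75]{Pis75} G.~Pisier. Martingales with values in uniformly convex spaces. \emph{Israel
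J. Math.} 20, 1975.
\bibitem[Pis79]{Pis79} G.~Pisier. Some applications of the complex interpolation method to Banach
lattices. \emph{J. Analyse Math.} 35, 1979.
\bibitem[Pis81]{Pis81} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey.
\emph{S\'eminaire d'Analyse Fonctionnelle} 1980--1981, Exp.~V.
\bibitem[Pis89]{Pis89} G.~Pisier. \emph{The volume of convex bodies and Banach space geometry}.
Cambridge University Press, 1989.
\bibitem[Pis10]{Pis10} G.~Pisier. Complex interpolation between Hilbert, Banach and operator spaces.
\emph{Mem. Amer. Math. Soc.} 208, 2010. arXiv:0802.0476.
\bibitem[SRS18]{SRS18} A.~Schild, S.~Rao and N.~Srivastava. Localization of electrical flows.
SODA 2018.
\end{thebibliography}

\end{document}
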